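# The Tree Network: Estimating the Squared Wasserstein Distance in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared Wasserstein distance between two bounded distributions on $\mathbb R^d$ can be estimated to error $\varepsilon$ from about $\varepsilon^{-\max(2,d/2)}$ samples. Without smoothness assumptions, known algorithms need polynomially more time than this to compute the estimate.

We close this gap in every fixed dimension. We treat the dual transport problem as a multi-class linear classifier and, as in the tree loss of Wang and Izbicki, reach each class through a path of pseudoclasses taken from a cover tree. For every $\alpha>0$, the resulting algorithm solves quadratic optimal transport on $n$ points to additive error $\varepsilon$ in time $O((n+\varepsilon^{-d/2})^{1+\alpha})$. It also gives the exact distance between two histograms on a cubical grid of $n$ cells in time $O(n^{1+\alpha})$.

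## 1 Introduction

The squared Wasserstein distance $W_2^2$ is a standard way to compare two distributions, and the distance between two samples is its standard estimator. For $d\ge5$ this estimator has error $O(n^{-2/d})$, where $d$ is the dimension and $n$ is the sample size. Error $\varepsilon$ therefore takes about $\varepsilon^{-d/2}$ samples. The transport problem has one variable per pair of samples, so writing it down already takes time $\varepsilon^{-d}$.

This paper settles whether computation must cost polynomially more than sampling. It need not. For every fixed $d$ and $\alpha>0$, we estimate $W_2^2$ to error $\varepsilon$ in time $O(\varepsilon^{-\max(2,d/2)-\alpha})$, assuming only bounded support. To our knowledge, this is the first algorithm for general distributions whose running time has the exponent of the sample complexity.

Our construction resembles the tree loss (Wang and Izbicki, 2022), whose multi-class viewpoint and terminology we adopt. That loss builds a cover tree over a metric on class labels and adds *pseudoclasses* as inner nodes. It writes each class's parameter vector as a sum of increments along a path, so similar classes share most of their parameters. We use similar paths to let the targets of a transport problem share their constraints.

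Section 2 compares our result with earlier ones, and Section 3 recasts transport as classification. Section 4 defines the tree network. Section 5 states its guarantees, and Section 6 applies them to samples and to images. The Appendix contains the proofs.

## 2 Related Work

Earlier work on estimating $W_2^2$ is either statistical or computational. On the statistical side, Chizat et al. (2020) proved the $n^{-2/d}$ rate, and Manole and Niles-Weed (2024) showed that it is minimax up to a logarithmic factor. Chizat et al. also studied the total time needed to reach error $\varepsilon$. They obtained $\tilde O(\varepsilon^{-\max(6,d+2)})$ in general, and better bounds in high dimension under regularity assumptions. Jacobs and Phillips (2026) obtained $\varepsilon^{-\max(2,(d+1+o(1))/(1+\beta))}$ for $\beta$-Hölder densities with $\beta<1$. Our exponent is smaller than both for every $d\ge3$, and it requires no density.

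On the computational side, almost-linear minimum-cost flow (Chen et al., 2022) solves transport in time $n^{2+o(1)}$. On grids, the graph of Auricchio et al. (2018) lowers this to $n^{1+1/d+o(1)}$. Altschuler et al. (2019) and Lahn and Raghvendra (2021) are subquadratic in $n$, but their times are multiplied by powers of $1/\varepsilon$. The near-linear algorithm of Khesin et al. (2019) is for unsquared distances. Multiscale solvers (Schmitzer, 2016; Sun et al., 2026) work on sparse sets of pairs, but we know of no almost-linear worst-case bound for them.

Several of our ingredients are known.

- Repeatedly solving a coarse problem on reduced costs goes back to cost scaling (Gabow and Tarjan, 1989). Zuzic (2023) uses it to boost approximate dual solvers.
- Our cover tree (Beygelzimer et al., 2006) is a version of the hierarchies of Macbeath regions used to approximate convex bodies (Arya et al., 2017; Abdelkader and Mount, 2018).
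- Size bounds like Lemma 2 are known in that literature (Arya et al., 2022). Our short proof uses Minty's change of variables, as Carlier et al. (2023) did for entropic transport.
- Our determinant arguments follow Awerbuch and Kleinberg (2004).

The new step is a sparse network whose path costs approximate *all* reduced costs within a constant factor (Lemmas 4 and 5).

## 3 Problem Setting

We are given sources $x_1,\dots,x_n\in\mathbb R^d$ with probability weights $a_i$, targets $y_1,\dots,y_k\in\mathbb R^d$ with probability weights $b_j$, and an accuracy $\varepsilon\in(0,1/2)$. A coupling is a nonnegative matrix $\pi$ with marginals $a$ and $b$. Expanding the square gives
$$W_2^2=\sum_i a_i|x_i|^2+\sum_j b_j|y_j|^2-2\,\mathrm{OPT},\qquad \mathrm{OPT}=\max_\pi\sum_{i,j}\pi_{ij}\langle x_i,y_j\rangle .$$
Put $N=n+k+\varepsilon^{-d/2}$.

**Assumption 1.** The dimension $d\ge2$ is fixed. All points lie in the unit ball. All weights are multiples of $1/U$ for an integer $U\le N^{O(1)}$.

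Arbitrary weights can be rounded to this form, which changes $W_2^2$ by $O(\varepsilon)$.

A pair $(\varphi,\psi)\in\mathbb R^n\times\mathbb R^k$ is *feasible* if all of its slacks
$$\sigma_{ij}=\varphi_i+\psi_j-\langle x_i,y_j\rangle$$
are nonnegative. Its *gap* is
$$G=a\cdot\varphi+b\cdot\psi-\mathrm{OPT}=\min_\pi\sum_{i,j}\pi_{ij}\sigma_{ij}.$$
To *clip* a feasible pair, first move a constant from $\varphi$ to $\psi$ so that $\min\varphi=0$. This forces $\psi\ge-1$. Then cap $\varphi$ at $2$ and $\psi$ at $1$. Clipping preserves feasibility and does not increase the gap.

A clipped pair defines a linear classifier in dimension $r=d+2$. Source $i$ has feature vector $p_i$, and target $j$ is a class with parameter vector $w_j$:
$$p_i=(\varphi_i,\,x_i,\,1),\qquad w_j=(1,\,-y_j,\,\psi_j+\varepsilon),\qquad \langle p_i,w_j\rangle=\sigma_{ij}+\varepsilon .$$
Let $P$ consist of the $p_i$ and the dummy features $(o\pm e_s,1)$. Here $o=(4,0,\dots,0)\in\mathbb R^{d+1}$, and $e_s$ runs over the standard basis of $\mathbb R^{d+1}$.

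The *scores* of a vector $w$ are the numbers $\langle p,w\rangle$ for $p\in P$. Each $w_j$ has all its scores in $[\varepsilon,7]$. We call $w$ *positive* if its scores are positive, and we write $v\preceq w$ if $w-v$ has nonnegative scores.

## 4 The Tree Network

The tree network replaces the $nk$ source–target pairs by paths through a small shared set of pseudoclasses. We first define the metric and the tree, and then the network built from them. Throughout,
$$L=\lceil\log_2(7/\varepsilon)\rceil,\qquad\delta=1/(1000L).$$

### 4.1 The Label Metric

We regard two classes as similar when every feature gives them nearly the same score in relative terms. For any $u$ and positive $v,w$, define
$$\|u\|_w=\max_{p\in P}\frac{|\langle p,u\rangle|}{\langle p,w\rangle},\qquad \Delta(v,w)=\log\max\big(\|v\|_w,\|w\|_v\big).$$
The distance $\Delta$ is known as Thompson's metric. All distances between positive vectors below refer to $\Delta$.

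The vector $z_\circ=(0,\dots,0,1)$ has every score equal to $1$. We abbreviate $\|u\|_{z_\circ}$ to $\|u\|$. Because of the dummy features, $\|u\|$ is within a constant factor of the Euclidean norm $|u|$.

The algorithm works with estimates $[u]_w$ that satisfy
$$\|u\|_w\le[u]_w\le e^\delta\|u\|_w .$$

### 4.2 The Tree

For $0\le\ell\le L$, let
$$S_\ell=\{w:\ \|w\|=1\text{ and every score of $w$ is at least }2^{-\ell}\}.$$
Then $S_0=\{z_\circ\}$, and $S_L$ contains every $w_j/\|w_j\|$.

Level $\ell$ of the tree is a net $Z_\ell$ for $S_\ell$ at scale $\delta$, and each node is its parent plus an increment. We call the nodes pseudoclasses and write $Z=Z_L$. Every node has a list of *neighbors* on its own level, including itself.

Each class $j$ is assigned a node $\mathrm{leaf}(j)\in Z$, and each source $i$ is assigned a node $\mathrm{hub}(i)\in Z$. Lemmas 3 and 4 specify these objects.

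### 4.3 The Network

Let $T=2L+2$, and let $M$ be a sufficiently large constant times $L^2$. The vertices are the sources, the targets, and the triples $(z,m,t)$ with $z\in Z$ and integers $0\le m\le M$, $0\le t\le T$. A triple stands for the vector $e^{m\delta}z$. There are three kinds of arcs.

1. For every $m$, there is an arc $i\to(\mathrm{hub}(i),m,0)$. Its cost is $e^{m\delta}\langle p_i,\mathrm{hub}(i)\rangle$, rounded up to a multiple of $\varepsilon$.
2. There is a free arc $(z,m,t)\to(z',m',t+1)$ if $z'$ is a neighbor of $z$ and $e^{m'\delta}[z']_z\le e^{m\delta}$.
3. There is a free arc $(\mathrm{leaf}(j),m,T)\to j$ if $[w_j]_{\mathrm{leaf}(j)}\le e^{m\delta}$.

Let $c_{ij}$ be the cost of the cheapest path from $i$ to $j$.

The algorithm has a tolerance $\theta$ and a constant $\kappa\ge1$. It starts from $\varphi=0$, $\psi=1$ and repeats the following *round*.

1. Build the network for the current pair.
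2. Use minimum-cost flow to find a coupling $\pi$ that minimizes $\sum\pi_{ij}c_{ij}$. Also find dual vectors $\xi,\zeta$ with $\xi_i+\zeta_j\le c_{ij}$ and $a\cdot\xi+b\cdot\zeta=\sum\pi_{ij}c_{ij}$.
3. Replace $(\varphi,\psi)$ by $(\varphi-\xi/\kappa,\ \psi+\theta-\zeta/\kappa)$, and clip.

### 4.4 Intuition

Merging two targets at Euclidean distance $h$ can change a cost by order $h$. A Euclidean net would therefore need $\varepsilon^{-d}$ nodes. Slacks only need to be known up to a constant factor, because later rounds correct the error. For example, if $\sigma_{ij}=|x_i-y_j|^2/2$, then targets within $\sqrt\varepsilon$ of each other have comparable scores, and $\varepsilon^{-d/2}$ nodes suffice. The metric $\Delta$ extends this count to arbitrary $\varphi$.

The ancestors of a class $w$ in the tree look like $w+2^{-\ell}z_\circ$. A source can use any other root $z$ in place of $z_\circ$, provided that $w\preceq z$. The increments along the path from $z$ to $w$ then only lower the scores, so the source can pay once at the root and travel the rest for free. The hub is a root whose multiples overcharge the source by at most a constant factor for every class. Different sources use differently rooted trees, but all these trees share the same pseudoclasses.

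### 4.5 Implementation Notes

We count real arithmetic, floor, $\exp$ and $\log$ as unit-cost operations. The notations $O$, $\lesssim$ and $\asymp$ hide constants that depend on $d$, and in running times also on $\alpha$ and the exponent in Assumption 1. The notation $\tilde O$ hides powers of $\log N$ whose exponents depend on $d$. These factors are large, and we make no claim about practical speed.

## 5 Theoretical Results

We first show that a constant-factor approximation of the slacks gives geometric convergence.

**Lemma 1.** *Let $0<\theta<1/2$. Suppose that in every round*
$$\sigma_{ij}+\theta\le c_{ij}\le\kappa(\sigma_{ij}+\theta)\quad\text{for all }i,j.\tag{1}$$
*Then after $O(\kappa\log(1/\theta))$ rounds, the coupling satisfies $\sum\pi_{ij}\langle x_i,y_j\rangle\ge\mathrm{OPT}-\kappa(\kappa+1)\theta$.*

The remaining lemmas hold under Assumption 1 for every clipped feasible pair. The next two show that the tree is small and can be built quickly.

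**Lemma 2.** *A $\delta$-separated set of vectors, each within distance $1$ of $S_L$, has $O(\delta^{-r}\varepsilon^{-d/2})$ elements.*

**Lemma 3.** *Fix constants $R\ge1$ and $\alpha>0$. In time $O(N^{1+\alpha})$ one can build $Z_0,\dots,Z_L$, the neighbor lists and the leaves so that:*

- *(a) every node of $Z_\ell$ is within $11\delta$ of $S_\ell$;*
- *(b) every vector of $S_\ell$ is within $3\delta$ of $Z_\ell$;*
- *(c) each $Z_\ell$ is $\delta$-separated;*
- *(d) every node has $\tilde O(1)$ neighbors, including all nodes of its level within distance $R$;*
- *(e) $\mathrm{leaf}(j)$ is within $4\delta$ of $w_j/\|w_j\|$.*

Every positive $w$ satisfies $w\preceq\|w\|_z\,z$. A hub for source $i$ is a node $z$ at which this inequality is nearly tight on $p_i$, for all classes at once.

**Lemma 4.** *There are constants $\rho$ and $R\ge3$, depending only on $d$, with the following property. Given the tree of Lemma 3 and a source $i$, one can find in time $\tilde O(1)$ a node $z=\mathrm{hub}(i)$ such that*
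$$\|w_j\|_z\,\langle p_i,z\rangle\le\rho\,\langle p_i,w_j\rangle\quad\text{for all }j.$$

**Lemma 5.** *The tree network has $\tilde O(N)$ arcs and can be built in time $O(N^{1+\alpha})$. It satisfies (1) with $\theta=\varepsilon$ and $\kappa=2\rho+1$.*

Lemmas 1 and 5 combine to give the main result.

**Theorem 1.** *Under Assumption 1, for every $\alpha>0$, a coupling with*
$$\sum_{i,j}\pi_{ij}|x_i-y_j|^2\le W_2^2+\varepsilon$$
*can be computed, as a list of its nonzero entries, in expected time $O\big((n+k+\varepsilon^{-d/2})^{1+\alpha}\big)$.*

## 6 Applications

### 6.1 Samples

**Corollary 1.** *Fix $d\ge2$ and $\alpha>0$. Let $\mu$ and $\nu$ be arbitrary distributions on the unit ball of $\mathbb R^d$ that can be sampled in unit time. Then $W_2^2(\mu,\nu)$ can be estimated with expected error at most $\varepsilon$ in expected time $O(\varepsilon^{-\max(2,d/2)-\alpha})$.*

Up to $\alpha$, this exponent matches the number of samples that any estimator needs. For $d\ge5$, the minimax error from $n$ samples is $\gtrsim(n\log n)^{-2/d}$ (Manole and Niles-Weed, 2024). In every dimension it is $\gtrsim n^{-1/2}$. Indeed, if $\nu$ is the point mass at $0$ and $\mu$ is supported on $0$ and one unit vector, then $W_2^2$ is the bias of a coin.

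### 6.2 Images and Histograms

On a grid, the pairs with slack below $\varepsilon$ are few enough to list. This removes the additive error.

**Corollary 2.** *Fix $d\ge2$ and $\alpha>0$. Consider two histograms on $\{0,\dots,q-1\}^d$ with $n=q^d$ cells, nonnegative integer entries of size $n^{O(1)}$, and equal total mass. An exactly optimal coupling for the squared Euclidean cost can be computed in expected time $O(n^{1+\alpha})$.*

For images with $n$ pixels, the best previous bound we know is $n^{3/2+o(1)}$.

## 7 Conclusion

Paths through shared pseudoclasses reduce quadratic optimal transport to $O(\log(1/\varepsilon))$ sparse flow problems. In fixed dimension, the time needed to estimate $W_2^2$ therefore has the same exponent as the number of samples needed. We leave open whether a first-order method on the same network can make the bound practical.

## A Theoretical Results (Supplement)

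### A.1 Background

The proofs use four published results.

**Theorem A** (Arya et al., 2017). *Fix $D\ge3$ and $\alpha>0$. Let $K\subset\mathbb R^D$ be a polytope given by $n$ halfspaces, and let $0<\eta<1/2$. In time $O(n\log(1/\eta)+\eta^{-(D-1)/2-\alpha})$ one can build a data structure with query time $O(\log(1/\eta))$. It accepts every point of $K$ and rejects every point farther than $\eta\operatorname{diam}K$ from $K$.*

**Theorem B.** *Consider a directed graph with $E$ arcs and polynomially bounded integer data. An integral minimum-cost flow can be found in time $E^{1+o(1)}$ (Chen et al., 2022; van den Brand et al., 2023). If there is no negative cycle, single-source shortest distances can be found in expected time $E\log^{O(1)}E$ (Bernstein et al., 2022).*

**Theorem C** (Chizat et al., 2020). *Let $\mu_n,\nu_n$ be the empirical measures of $n$ independent samples from distributions $\mu,\nu$ on the unit ball of $\mathbb R^d$. Then $\mathbb E|W_2^2(\mu_n,\nu_n)-W_2^2(\mu,\nu)|$ is $O(n^{-1/2})$ for $d<4$, is $O(n^{-1/2}\log n)$ for $d=4$, and is $O(n^{-2/d})$ for $d>4$.*

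**Theorem D** (Felzenszwalb and Huttenlocher, 2012). *Let $f$ be a function, possibly taking the value $+\infty$, on a grid of $n$ cells in fixed dimension. A minimizer of $x\mapsto f(x)+|u-x|^2$ can be found for every grid point $u$ in total time $O(n)$.*

Three facts follow from the formula $\Delta(v,w)=\max_{p\in P}|\log\langle p,v\rangle-\log\langle p,w\rangle|$.

- **(F1)** $\Delta(\lambda v,\lambda w)=\Delta(v,w)$ for $\lambda>0$, and $\Delta(v+v',w+w')\le\max(\Delta(v,w),\Delta(v',w'))$.
- **(F2)** $\Delta(v/\|v\|,\,w/\|w\|)\le2\Delta(v,w)$.
- **(F3)** On a ball of radius $O(1)$ about $z$, we have $\Delta(v,w)\asymp\|v-w\|_z$. A $\delta$-separated subset of such a ball therefore has $O(\delta^{-r})$ points.

Write $B_w=\{u:\|u\|_w\le1\}$, and let $\operatorname{vol}(w)$ be its volume.

**Lemma 6.** *After $O(N^{1+\alpha})$ preprocessing, the following can be computed in time $\tilde O(1)$ for any positive $w$ whose largest score is at most $2^{L+6}$ times its smallest:*

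- *an estimate $[u]_w$, for any given $u$;*
- *a matrix $A_w$ with $\frac14|v|_\infty\le\|A_wv\|_w\le r|v|_\infty$ for all $v$. In particular, $|\det A_w|\asymp\operatorname{vol}(w)$.*

*Proof.* Write features as $p=(p',1)$. Let
$$K=\{v\in\mathbb R^{d+1}:\langle p'-o,v\rangle\le1\text{ for all }p\in P\}.$$
This polytope contains the ball of radius $1/5$ about the origin and lies in $[-1,1]^{d+1}$. Apply Theorem A with $\eta$ a small constant times $\delta2^{-L}$. Binary search along a ray evaluates the gauge $\max_p\langle p'-o,v\rangle$ with relative error $O(\eta)$. So the smallest score of any vector $u$ can be found with additive error $O(\eta\|u\|)$.

Let $u\ne0$, let $\lambda^*=\|u\|_w$, and let $s$ be the smallest score of $w$. For $\lambda>0$, consider the smallest score of the two vectors $\lambda w\pm u$. It is at least $(\lambda-\lambda^*)s$ if $\lambda\ge\lambda^*$, and at most $-(\lambda^*-\lambda)s$ otherwise. Since $\|u\|\le\lambda^*\|w\|$, we know it up to an error of $O(\eta(\lambda+\lambda^*)\|w\|)$. We thus obtain its sign correctly unless $\lambda/\lambda^*\in[e^{-\delta/4},e^{\delta/4}]$. The value $\lambda^*$ is within a factor $O(2^L)$ of $|u|/|w|$, so binary search gives $[u]_w$.

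For $A_w$, start with $A=I$ and divide each column by its estimated norm. Let $\mathcal G$ be the set of $v\in\frac1{20r}\mathbb Z^r$ with $|v|_\infty=1$. While some $v\in\mathcal G$ has $[Av]_w\le\frac12$, choose a coordinate where $v$ equals $\pm1$ and replace that column by $Av/[Av]_w$.

Each replacement at least doubles $|\det A|$, and the columns always have norm at most $1$. The determinant starts at $\gtrsim s^r$ and stays $\lesssim\|w\|^r$, so there are $O(L)$ replacements. At the end, every $v$ with $|v|_\infty=1$ satisfies $r\ge\|Av\|_w\ge e^{-\delta}/2-1/20\ge1/4$. ∎

Two calls to Lemma 6 estimate a distance from above with additive error at most $\delta$. All reference vectors $w$ used below satisfy the condition of the lemma.

### A.2 Convergence of the Rounds

*Proof of Lemma 1.* Before clipping, the new slacks are $\sigma_{ij}+\theta-(\xi_i+\zeta_j)/\kappa$. They are nonnegative by the upper bound in (1). The lower bound in (1) gives $a\cdot\xi+b\cdot\zeta\ge G+\theta$. So the new gap is at most $(1-1/\kappa)(G+\theta)$.

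The initial gap is at most $2$. After $t$ rounds, therefore,
$$G\le2(1-1/\kappa)^t+(\kappa-1)\theta,$$
which is at most $\kappa\theta$ for some $t=O(\kappa\log(1/\theta))$. The coupling of the next round satisfies
$$\mathrm{OPT}-\sum\pi_{ij}\langle x_i,y_j\rangle\le\sum\pi_{ij}\sigma_{ij}\le\sum\pi_{ij}c_{ij}\le\kappa(G+\theta)\le\kappa(\kappa+1)\theta.\qquad∎$$

### A.3 Counting the Pseudoclasses

*Proof of Lemma 2.* Let $Q=\{\lambda p:1\le\lambda\le2,\ p\in\operatorname{conv}P\}$. For positive $w$, define
$$\chi(w)=\int_Q\langle p,w\rangle^{-r}\,dp .$$

*Step 1: $\chi(w)\operatorname{vol}(w)\gtrsim1$.* Among the vectors $p/\langle p,w\rangle$ with $p\in P$, choose $q_1,\dots,q_r$ with the largest absolute determinant $D>0$. By Cramer's rule, each of these normalized features is a combination of the $q_s$ with coefficients in $[-1,1]$. Hence $B_w$ contains $\{u:|\langle q_s,u\rangle|\le1/r\text{ for all }s\}$, and $\operatorname{vol}(w)\ge(2/r)^r/D$.

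The set $Q$ is the part of the cone generated by $P$ where $1\le\langle p,z_\circ\rangle\le2$. The integral defining $\chi(w)$ is unchanged if this condition is replaced by $1\le\langle p,w\rangle\le2$. Indeed, in polar coordinates the radial integral is $\log2$ on every ray in both cases. The new region contains
$$\Big\{\sum_st_sq_s:\ t\ge0,\ 1\le\sum_st_s\le2\Big\},$$
which has volume $\gtrsim D$, and the integrand there is at least $2^{-r}$. So $\chi(w)\gtrsim D$.

*Step 2: reduction to an integral.* Let $Y$ be the separated set, and let $\Omega$ be the set of vectors within distance $2$ of $S_L$. For $z\in Y$, the body $z+\frac\delta5B_z$ lies within distance $\delta/4$ of $z$. These bodies are therefore disjoint subsets of $\Omega$, and $\chi\gtrsim\chi(z)$ on each. Step 1 gives
$$|Y|\,\delta^r\lesssim\int_\Omega\int_Q\langle p,w\rangle^{-r}\,dp\,dw.\tag{2}$$
On $Q\times\Omega$ we have $|p|\asymp|w|\asymp1$ and $\varepsilon\lesssim\langle p,w\rangle\lesssim1$.

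*Step 3: few pairs have a small score.* Let $E_h=\{(p,w)\in Q\times\Omega:\langle p,w\rangle\le h\}$. We claim that $E_h$ has volume $O(h^{(r+2)/2})$. It suffices to treat $h$ below a small constant.

Take two pairs $(p,w)$ and $(\bar p,\bar w)$ in $E_h$ with $p-w=\bar p-\bar w$. Put $g=\bar p-p=\bar w-w$. Expanding $|g|^2=\langle\bar p-p,\bar w-w\rangle$ gives
$$|g|^2+\langle p,\bar w\rangle+\langle\bar p,w\rangle=\langle p,w\rangle+\langle\bar p,\bar w\rangle\le2h .$$
All terms on the left are nonnegative. It follows that
$$|g|\le\sqrt{2h},\qquad|\langle p,g\rangle|\le2h,\qquad|\langle g,w\rangle|\le2h .$$
For small $h$, the vectors $p$ and $w$ are nearly orthogonal, and both have length $\asymp1$. So for fixed $(p,w)$, the vector $g$ lies in a set of volume $O(h^2\cdot h^{(r-2)/2})$. The difference $p-w$ ranges over a bounded set, and Fubini's theorem proves the claim.

Splitting (2) over dyadic values $h\gtrsim\varepsilon$ now gives
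$$|Y|\,\delta^r\lesssim\sum_hh^{(r+2)/2-r}=\sum_hh^{-d/2}\lesssim\varepsilon^{-d/2}.\qquad∎$$

### A.4 Building the Tree

*Proof of Lemma 3.* Define
$$J_\ell(w)=(1-2^{-\ell})w+2^{-\ell}z_\circ .$$
By (F1), $J_\ell$ does not increase distances. If $w\in S_{\ell+1}$, then $J_\ell(w)\in S_\ell$ and $w\preceq J_\ell(w)\preceq3w$.

Put $R_\ell=R+10\delta(L-\ell)$, which is at most $R+1$. We maintain (a)–(c) and the following form of (d): a neighbor list on level $\ell$ contains all nodes within $R_\ell$, and only nodes within $R_\ell+\delta$. By (c) and (F3), such a list has size $\tilde O(1)$. Start with $Z_0=\{z_\circ\}$, and suppose that level $\ell$ has been built.

*Candidates.* For each $z\in Z_\ell$, consider the vectors $u=z+A_zv$ with
$$v\in\tfrac{\delta}{10r}\mathbb Z^r,\qquad|v|_\infty\le4,\qquad[A_zv]_z\le0.9 .$$
There are $\tilde O(1)$ of them, and each satisfies $0.1z\preceq u\preceq1.9z$. Call $u$ a *candidate with parent $z$* if it passes two tests:

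1. $e^{-\delta}\le[u]_{z_\circ}\le e^{2\delta}$ and $[z_\circ]_u\le e^{2\delta}2^{\ell+1}$;
2. the estimated distance from $J_\ell(u)$ to $z$ is at most $5\delta$.

*Every candidate is within $11\delta$ of $S_{\ell+1}$.* Let $\tau=2^{-\ell-1}$, so $\tau\le1/2$. By test 1, the vector $u'=u/\|u\|$ is within $2\delta$ of $u$, and its scores lie in $[(1-4\delta)\tau,1]$. The vector $(1-8\delta\tau)u'+8\delta\tau z_\circ$ lies in $S_{\ell+1}$ and is within $9\delta$ of $u'$.

*Every $w\in S_{\ell+1}$ is within $\delta$ of a candidate.* Choose $z\in Z_\ell$ within $3\delta$ of $J_\ell(w)$. Then $\frac13e^{-3\delta}z\preceq w\preceq e^{3\delta}z$. So $\|w-z\|_z\le0.7$ and $|A_z^{-1}(w-z)|_\infty\le2.8$. Rounding $A_z^{-1}(w-z)$ to the lattice gives one of the vectors $u$ considered above, with $\|u-w\|_z\le\delta/10$. Hence $\Delta(u,w)\le\delta$, and $u$ passes test 1. Also $\Delta(J_\ell(u),z)\le4\delta$, so $u$ passes test 2.

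*Thinning.* By test 2, two candidates within distance $R_{\ell+1}$ have parents within $R_{\ell+1}+10\delta=R_\ell$. Their parents are therefore neighbors.

Process the candidates one at a time. Compare each with the already kept children of its parent's neighbors, and keep it unless one of them has estimated distance at most $2\delta$. Let $Z_{\ell+1}$ be the set of kept candidates. It is $\delta$-separated, and every candidate is within $2\delta$ of it. This gives (a)–(c).

For the new neighbor lists, scan the children of the parent's neighbors and list those at estimated distance at most $R_{\ell+1}+\delta$. This gives the required form of (d).

The work is $\tilde O(|Z_\ell|)$. Since $S_\ell\subset S_L$, Lemma 2 bounds it by $\tilde O(\varepsilon^{-d/2})$.

*Leaves.* Put $w^{L}=w_j/\|w_j\|$ and $w^\ell=J_\ell(w^{\ell+1})$, so that $w^0=z_\circ$. Suppose we know a node $z\in Z_\ell$ within $4\delta$ of $w^\ell$. Some node of $Z_{\ell+1}$ is within $3\delta$ of $w^{\ell+1}$, and its parent is within $12\delta$ of $z$. Scanning the children of the neighbors of $z$ therefore finds a node at estimated distance at most $4\delta$ from $w^{\ell+1}$. Descending from the root gives (e) in time $\tilde O(1)$ per class. ∎

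Let $\Gamma$ be the set of vectors within $11\delta$ of a positive multiple of an element of $S_L$. These multiples are closed under addition, so by (F1) the set $\Gamma$ is closed under addition and positive scaling. It contains $Z$ and every $w_j$. By (F2) and (b),
$$\text{every }v\in\Gamma\text{ has a node }z\in Z\text{ with }\Delta(v/\|v\|,z)\le25\delta.\tag{3}$$

### A.5 Finding the Hubs

*Proof of Lemma 4.* Define
$$\Phi(z)=|\det A_z|\,/\,\langle p_i,z\rangle^r .$$
Start at any node of $Z$. While the current node has a neighbor at which $\Phi$ is at least twice as large, move there. We have $\varepsilon^r\lesssim\Phi\lesssim\varepsilon^{-r}$ on $Z$, so the search stops after $O(L)$ moves. Let $z$ be the final node.

Suppose that the inequality of the lemma fails for a class $j$. Rescale $w_j$ to a vector $w$ with $\|w\|_z=\rho$. Then $\langle p_i,w\rangle<\langle p_i,z\rangle$. The vector $v=z+w$ lies in $\Gamma$ and satisfies
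$$\langle p_i,v\rangle\le2\langle p_i,z\rangle,\qquad\Delta(v,z)\le\log(1+\rho).$$

The body $B_v$ contains $B_z$ and $\pm w$. Choose $g$ with $|\langle g,\cdot\rangle|\le1$ on $B_z$ and $\langle g,w\rangle=\rho$. Let $V$ be the $(r-1)$-dimensional volume of $B_z\cap g^\perp$. Among parallel sections of a symmetric convex body, the central one is largest by Brunn's theorem. So $\operatorname{vol}(z)\le2V/|g|$. The double cone over this section with apexes $\pm w$ has volume $2\rho V/(r|g|)$. Therefore
$$\operatorname{vol}(v)\ge(\rho/r)\operatorname{vol}(z).$$

Let $z'$ be the node that (3) provides for $v$. The ratio $\operatorname{vol}(\cdot)/\langle p_i,\cdot\rangle^r$ is invariant under scaling, and it changes by a factor of at most $e^{50r\delta}$ over a distance of $25\delta$. By Lemma 6,
$$\Phi(z')\ge c\rho\,\Phi(z),$$
where $c>0$ depends only on $d$. By (F2) and (a), $\Delta(z',z)\le2\log(1+\rho)+36\delta$.

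Choose $\rho=2/c$ and $R=2\log(1+\rho)+3$. Then $z'$ is a neighbor of $z$ with $\Phi(z')\ge2\Phi(z)$. This contradicts the stopping rule. ∎

### A.6 Bounding the Tree Network

*Proof of Lemma 5.* There are $O(L^3|Z|)$ triples, and every vertex has $\tilde O(1)$ outgoing arcs of the first two kinds. Every target has $O(L^2)$ incoming arcs. Lemmas 2, 3, 4 and 6 give the bounds on size and time.

*Lower bound.* Along an arc of the second kind, the represented vector decreases in the order $\preceq$. An arc of the third kind enters $j$ only from a vector that is $\succeq w_j$. So the first triple on any path from $i$ to $j$ represents a vector $\succeq w_j$. The path costs at least $\langle p_i,w_j\rangle=\sigma_{ij}+\varepsilon$.

*Upper bound.* Let $z=\mathrm{hub}(i)$ and $\lambda=\|w_j\|_z$. Then $w_j\preceq\lambda z$, with equality in at least one score. The ratio of largest to smallest score is at most $2^L$ for $w_j$ and at most $2^{L+1}$ for $z$. Hence $\lambda z\preceq2^{2L+1}w_j$. Define
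$$v_t=(1-2^{-t})w_j+2^{-t}\lambda z\quad(0\le t<T),\qquad v_T=w_j .$$
These vectors lie in $\Gamma$. Because $T=2L+2$, they satisfy
$$\tfrac12v_t\preceq v_{t+1}\preceq v_t\qquad(0\le t<T).$$

By (3), choose nodes $z_t\in Z$ within $25\delta$ of $v_t/\|v_t\|$. By (a) and (e), we may take $z_0=z$ and $z_T=\mathrm{leaf}(j)$. Consecutive nodes are within $2\log2+50\delta\le R$ of each other, so they are neighbors. Put
$$m_t=\big\lceil\delta^{-1}\log\|v_t\|\big\rceil+60(T+1-t),\qquad\hat z_t=e^{m_t\delta}z_t .$$
The dummy features give $\|v_t\|\ge\|w_j\|\ge2$, and $\|v_t\|\le7\cdot2^{2L+1}$. So $0\le m_t\le M$. By construction,
$$e^{-25\delta}v_t\ \preceq\ e^{-60\delta(T+1-t)}\hat z_t\ \preceq\ e^{26\delta}v_t .$$
It follows that $\hat z_{t+1}\preceq e^{-9\delta}\hat z_t$ and $w_j\preceq e^{-35\delta}\hat z_T$. The estimates lose a factor of at most $e^\delta$, so
$$i\to(z_0,m_0,0)\to\dots\to(z_T,m_T,T)\to j$$
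is a path in the network. By Lemma 4 and the choice of $\delta$, its cost is at most
$$e^{26\delta+60\delta(T+1)}\lambda\langle p_i,z\rangle+\varepsilon\le2\rho\langle p_i,w_j\rangle+\varepsilon\le(2\rho+1)(\sigma_{ij}+\varepsilon).\qquad∎$$

*Proof of Theorem 1.* We first implement step 2 of a round. Give source $i$ the supply $Ua_i$ and target $j$ the demand $Ub_j$. The network is acyclic, so arc capacities of $U$ impose no restriction. In units of $\varepsilon$, the costs are integers of size $N^{O(1)}$. After padding the graph to at least $N$ arcs, Theorem B finds an optimal integral flow in time $N^{1+o(1)}$.

Decompose the flow by repeatedly removing a source–target path with its bottleneck amount. Each removal empties an arc, and each path has $T+2$ arcs. This takes time $\tilde O(N)$. Dividing the path amounts by $U$ gives a coupling $\pi$ that is optimal for the costs $c_{ij}$.

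The residual graph of the uncapacitated problem has no negative cycle. Join a new vertex to all others by free arcs, and use Theorem B to compute the distances $H$ from it. Along every arc of the network, $H$ increases by at most the arc's cost, with equality if the arc carries flow. So $\xi_i=-H(i)$ and $\zeta_j=H(j)$ are the required dual vectors.

By Lemmas 1 and 5, $O(\log(1/\varepsilon))$ rounds give a coupling whose quadratic cost is at most $W_2^2+2\kappa(\kappa+1)\varepsilon$. Run the algorithm with $\varepsilon/(2\kappa(\kappa+1))$ in place of $\varepsilon$, and with $\alpha/2$ in place of $\alpha$ to absorb the logarithmic factors. ∎

### A.7 Proofs of the Applications

*Proof of Corollary 1.* By Theorem C, $n=\tilde O(\varepsilon^{-\max(2,d/2)})$ samples from each distribution make the expected sampling error at most $\varepsilon/2$. Apply Theorem 1 to the empirical measures with accuracy $\varepsilon/2$ and a suitably smaller $\alpha$. Return the cost of the coupling. ∎

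*Proof of Corollary 2.* Let $U$ be the total mass. Scale the grid to spacing $\gamma=1/(dq)$, so that it lies in the unit ball. Put $\varepsilon=\gamma^2$, which gives $N=O(n)$.

We first list all pairs with slack at most $\varepsilon$. For each sum $u$ of two grid points, let $\hat x(u)$ minimize $\varphi(x)+\frac12|u-x|^2$ over the grid. Theorem D, applied on the doubled grid, finds all these minimizers in time $O(n)$.

Suppose that $(x,y)$ has slack at most $\varepsilon$, and write $\hat x=\hat x(x+y)$. Feasibility and minimality give, respectively,
$$\varphi(\hat x)\ge\langle\hat x,y\rangle-\psi(y)\ge\varphi(x)+\langle\hat x-x,y\rangle-\varepsilon,$$
$$\varphi(\hat x)\le\varphi(x)+\langle\hat x-x,y\rangle-\tfrac12|\hat x-x|^2 .$$
Thus $|\hat x-x|\le\sqrt2\,\gamma$. So it suffices to list the $O(n)$ grid pairs $(x,u-x)$ with $|x-\hat x(u)|\le\sqrt2\,\gamma$.

Let $\theta=\varepsilon/(CU)$ for a large integer constant $C$. In each round, add a direct arc for every listed pair, with cost $\sigma_{ij}+\theta$ rounded up to a multiple of $\theta$. Every path from $i$ to $j$ still costs at least $\sigma_{ij}+\theta$. A listed pair has $c_{ij}\le2(\sigma_{ij}+\theta)$. An unlisted pair has $\sigma_{ij}>\varepsilon$, so Lemma 5 gives $c_{ij}\le2(2\rho+1)\sigma_{ij}$. Hence (1) holds with this $\theta$ and $\kappa=4\rho+2$.

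In units of $\theta$, the costs remain polynomially bounded integers, so each round is implemented as in Theorem 1. By Lemma 1, $O(\log n)$ rounds give a coupling whose value is within $\kappa(\kappa+1)\theta<\varepsilon/U$ of $\mathrm{OPT}$.

The entries of this coupling are multiples of $1/U$, and all inner products are multiples of $\varepsilon$. Its value is therefore a multiple of $\varepsilon/U$. The same holds for $\mathrm{OPT}$, because a transportation problem with integer marginals has an integral optimum. The two values are equal. ∎
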